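# Entropy Decay of Koopman Spectral Wasserstein Gradient Descent: Sharp Bounds without a Tail Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

Koopman Spectral Wasserstein Gradient Descent (KSWGD) transports a distribution using $r$ estimated eigenpairs of the Langevin generator. Its existing Kullback–Leibler (KL) guarantee assumes that the spectral tail of the unknown trajectory stays small. We remove this assumption and identify the limiting KL curve. On closed manifolds and for strongly confining potentials on $\mathbb R^d$, the KL error from any initial law with finite $\chi^2$-divergence approaches $\mathrm{KL}(\mu_0\,\|\,e^{-t}\pi+(1-e^{-t})\mu_0)$ as the rank grows and the estimation error $\varepsilon$ vanishes. With exact eigenpairs this convergence is uniform in time. For positive Lipschitz initial densities in $H^s$, $s\ge1$, on a closed manifold, the error is $O(e^{-2t}+r^{-2s/d}+\varepsilon^2)$ for $t\le1/\varepsilon$. Examples show that both bias terms have optimal order.

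## 1 Introduction

Particle-based generative models turn a simple law $\mu_0$ into a target $\pi$ by deterministic transport. Laplacian-adjusted Wasserstein gradient descent (LAWGD) uses the inverse Langevin generator as its kernel, and its KL error decays like $e^{-t}$ (Chewi et al., 2020). In practice this kernel must be truncated and learned from data.

Li and Marzouk (2025) learn it with diffusion maps. Their KL bound applies a consistency estimate to the evolving density, so it depends on that density's smoothness. Xu et al. (2025) introduce KSWGD, which uses $r$ estimated Koopman eigenpairs. Their main theorem is
$$
\mathrm{KL}(\mu_t\|\pi)\le e^{-(1-\varepsilon_r)t}\,\mathrm{KL}(\mu_0\|\pi)+\frac{\eta_r^2}{1-\varepsilon_r}\big(1-e^{-(1-\varepsilon_r)t}\big).\tag{1}
$$
Here $\varepsilon_r$ is an $L^2$ estimation error, and $\eta_r$ is assumed to bound the unretained modes of $d\mu_t/d\pi$ at all times. No estimate of $\eta_r$ is given. Since the trajectory changes with $r$, completeness of the eigenbasis does not imply $\eta_r\to0$. Thus (1) leaves open whether the method is consistent in KL.

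Later work treats other errors or other dynamics. Lin and Rigollet (2026) prove $o(1/t)$ decay of the interaction energy for spectrally nonnegative kernels. Teolis and de Hoop (2026) prove $W_1$ bounds for a smoothed kernel with finitely many exact modes. Xu and Ishikawa (2026) bound the total variation and $W_2$ errors of a different spectral sampler. Exponential convergence of the untruncated Coulomb flow is known (Boufadène and Vialard, 2025; Chizat et al., 2026), as are uniform-in-time particle approximations (Lee and Ghosal, 2026). These Coulomb results use a maximum principle that truncation destroys. To our knowledge, no earlier result gives a vanishing KL bias for the truncated flow without a hypothesis on its trajectory.

We make three contributions. First, we prove a two-sided KL estimate with no such hypothesis, allowing initial densities that are discontinuous or vanish on open sets (Theorem 4.2). Second, for regular positive initial densities, we improve the exponent from $1-\varepsilon_r$ to $2$ and determine the order of the bias (Theorem 4.4 and Proposition 5.1). Third, we extend the estimates to the Euler scheme, with a discretization bias of order $h^2$ for such densities (Corollary 4.6).

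The proofs use several existing ideas. The first theorem rests on renormalization (DiPerna and Lions, 1989) and heat-flow commutators (Ambrosio and Trevisan, 2014; Isett and Oh, 2016). Bruè et al. (2026) combine such a commutator with a square function, as we do. The second theorem uses the relative entropy method (Yau, 1991). In place of the missing maximum principle we use a positivity estimate of Cassels–Montgomery type (see Bilyk et al., 2019).

## 2 Preliminaries

Section 2.1 describes the ideal flow, and Section 2.2 collects the semigroup estimates.

### 2.1 Wasserstein Gradient Flow

Let $X$ be $\mathbb R^d$ or a closed connected Riemannian manifold of dimension $d$. Let $\pi\propto e^{-V}$ be a probability measure with $V$ smooth. Norms, densities and unmarked integrals refer to $\pi$. We write $\operatorname{div}b=\nabla\cdot b-\nabla V\cdot b$ and $\mathcal L=-\operatorname{div}\nabla$. The ideal LAWGD equation is
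$$
\partial_tp=\operatorname{div}\big(p\,\nabla\mathcal L^{-1}(p-1)\big).\tag{2}
$$
As for the Coulomb flow, smooth solutions obey the logistic law $\dot p=p(1-p)$ along characteristics. For $\mu_0=\rho_0\pi$, this suggests the *entropy profile*
$$
\Phi(t):=\int\rho_0\log\frac{\rho_0}{e^{-t}+(1-e^{-t})\rho_0}
=\mathrm{KL}\big(\mu_0\,\big\|\,e^{-t}\pi+(1-e^{-t})\mu_0\big).
$$

### 2.2 Koopman Operator

Let $P_\tau=e^{-\tau\mathcal L}$ be the Koopman semigroup of the Langevin diffusion.

**Assumption 2.1 (Target).** For some $\kappa\ge0$ we have $\mathrm{Ric}+\nabla^2V\ge-\kappa$. Moreover, $U(\tau):=\|P_\tau\|_{L^1\to L^2}<\infty$ for every $\tau>0$.

This is automatic on a closed manifold. On $\mathbb R^d$ it holds if $\nabla^2V$ is bounded below and $x\cdot\nabla V\ge c|x|^{\alpha}$ for large $|x|$, with $\alpha>2$ (Röckner and Wang, 2003). The quadruple-well potential of Xu et al. (2025) is an example. Some restriction is needed even to define the dynamics. For a Gaussian on $\mathbb R$ and $r=3$, the velocity is generically quadratic, so distant points escape in arbitrarily short time.

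Under Assumption 2.1, $\mathcal L$ has eigenvalues $0=\lambda_0<\lambda_1\le\lambda_2\le\cdots\to\infty$. Its orthonormal eigenfunctions $\phi_k$ are smooth and bounded, with bounded gradients. We use the standard estimates (Bakry et al., 2014)
$$
\begin{gathered}
|\nabla P_\tau f|\le e^{\kappa\tau}P_\tau|\nabla f|,\qquad
\|\nabla P_\tau f\|_\infty\le C(1+\tau^{-1/2})\|f\|_\infty,\\
\|\nabla^2f\|_2\le C\|\mathcal Lf\|_2,\qquad
\|f-P_\tau f\|_2\le\sqrt\tau\,\|\nabla f\|_2 .
\end{gathered}\tag{3}
$$
For mean-zero $f$, the spectral gap and $U(1)<\infty$ give exponential decay of $\|P_\tau f\|_\infty$. Integrating the gradient estimate in $\tau$ yields $\|\nabla\mathcal L^{-1}f\|_\infty\le C\|f\|_\infty$.

On a closed manifold, $U(\tau)\le C(1+\tau^{-d/4})$. There the parabolic Harnack inequality also gives $k_\tau\le C_0k_{2\tau}$ for all $\tau>0$, where $k_\tau$ is the kernel of $P_\tau$.

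## 3 Koopman Spectral Wasserstein Gradient Descent

Let $\Pi_r$ project onto $\operatorname{span}(\phi_1,\dots,\phi_r)$, and let $\mathcal K_r=\mathcal L^{-1}\Pi_r$. An *estimator* consists of numbers $\widehat\lambda_k>0$ and smooth real functions $\widehat\phi_k$, $1\le k\le r$, with $\widehat\phi_k$, $\nabla\widehat\phi_k$ and $\mathcal L\widehat\phi_k$ bounded. It is *centered* if $\int\widehat\phi_k=0$ for all $k$, a property used implicitly in the proof of (1). The KSWGD flow $\mu_t=\rho_t\pi$ solves
$$
\partial_t\rho=\operatorname{div}\big(\rho\,\nabla\widehat{\mathcal K}_r\rho\big),\qquad
\widehat{\mathcal K}_rf=\sum_{k=1}^r\widehat\lambda_k^{-1}\langle f,\widehat\phi_k\rangle\,\widehat\phi_k.\tag{4}
$$
A solution is the image of $\mu_0$ under the flow of $-\nabla\widehat{\mathcal K}_r\rho_t$. The $r$ moments $\int\widehat\phi_k\,d\mu_t$ are a priori bounded and Lipschitz in time, so Schauder's fixed point theorem gives a global solution. On a closed manifold it is unique, because the kernel is smooth. Our results hold for every solution.

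**Assumption 3.1 (Estimation error).** The integral kernel of $\delta_r:=\mathcal L\widehat{\mathcal K}_r-\Pi_r$ is bounded in absolute value by $\varepsilon\in[0,1/2]$.

This condition concerns only the estimator, and exact eigenpairs have $\varepsilon=0$. It uses a stronger norm than the condition behind (1). Proposition 5.1(c) shows that an $L^2$ condition cannot suffice once the tail assumption is dropped.

## 4 Convergence and Error Bound Analysis

We state the continuous-time results in Section 4.1 and pass to the Euler scheme in Section 4.2.

### 4.1 Data-Driven Error Bounds

**Proposition 4.1 (Size of the profile).** For $t>0$,
$$
\pi(\rho_0=0)\,e^{-t}\le\Phi(t)\le\min\Big\{e^{-t}\mathrm{KL}(\mu_0\|\pi),\ -\log(1-e^{-t}),\ \frac{\chi^2(\mu_0\|\pi)}{\inf\rho_0}\,e^{-2t}\Big\}.
$$

*Proof.* See Appendix A.1.

**Theorem 4.2 (Error bound without a tail assumption).** Let Assumption 2.1 hold and let $\chi^2(\mu_0\|\pi)<\infty$. There are a constant $C$ and a function $\omega$, depending only on $X,V,\mu_0$, with $\omega(\Lambda)\to0$ as $\Lambda\to\infty$, such that the following holds. For every $r$ and every estimator satisfying Assumption 3.1,
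$$
\big|\mathrm{KL}(\mu_t\|\pi)-\Phi(t)\big|\le\omega(\Lambda)+C\varepsilon t\quad(t\ge0),\qquad
\Lambda:=\min\{\lambda_{r+1},1/\varepsilon\}.
$$
On a closed manifold, for $\Lambda\ge e$, one may take $\omega(\Lambda)=C\nu\log(e+1/\nu)$, where
$$
\nu=(\log\Lambda)^{-1/2}+\|\rho_0-P_\ell\rho_0\|_2,\qquad\ell=\Lambda^{-1/(6d+6)}.
$$

*Proof.* See Appendix A.3.

**Remark 4.3.** With exact eigenpairs, $\mathrm{KL}(\mu_t\|\pi)\le e^{-t}\mathrm{KL}(\mu_0\|\pi)+o(1)$ as $r\to\infty$, uniformly in time. This covers every initial law for which $\eta_r$ in (1) can be finite. If $\rho_0$ vanishes on a set of positive measure, the exponent $1$ is optimal by Proposition 4.1. If $X$ is closed and $\rho_0\in H^s$ for some $s>0$, then $\omega(\Lambda)=O(\log\log\Lambda/\sqrt{\log\Lambda})$.

For regular positive initial densities, both the exponent and the bias improve.

**Theorem 4.4 (Sharp error bound).** Let $X$ be closed and $s\ge1$. Let $\rho_0\in H^s$ be Lipschitz and strictly positive. Suppose that the estimator is centered and satisfies Assumption 3.1, and put $\gamma=\lambda_{r+1}^{-s/2}+\varepsilon$.

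**(i)** For $0\le t\le1/\varepsilon$, and hence for all $t$ if $\varepsilon=0$,
$$
\Big|\sqrt{\mathrm{KL}(\mu_t\|\pi)}-\sqrt{\Phi(t)}\Big|\le C\gamma.\tag{5}
$$

**(ii)** If $\gamma^2\lambda_{r+1}^{d/2}+\varepsilon^2\lambda_{r+1}\le c$, then (5) holds for all $t\ge0$.

**(iii)** Without centering, (5) holds for all $t\ge0$ with $\gamma$ replaced by $\lambda_{r+1}^{-s/2}+\varepsilon t$.

The constants $c,C>0$ depend only on $X,V,s$ and on upper bounds for $1/\inf\rho_0$, $\|\rho_0\|_{W^{1,\infty}}$ and $\|\rho_0\|_{H^s}$.

*Proof.* See Appendix A.4.

**Remark 4.5.** By Weyl's law $\lambda_{r+1}\asymp r^{2/d}$, so (5) gives
$$
\mathrm{KL}(\mu_t\|\pi)\le\frac{2\chi^2(\mu_0\|\pi)}{\inf\rho_0}\,e^{-2t}+C\big(r^{-2s/d}+\varepsilon^2\big).
$$
The initial law need not be close to $\pi$. In (i) and (iii), the required smoothness does not grow with the dimension.

### 4.2 Discrete-Time Analysis

On a closed manifold, let $\mu^0=\mu_0$. Let $\mu^{n+1}$ be the image of $\mu^n=\rho^n\pi$ under $x\mapsto\exp_x(-h\nabla\widehat{\mathcal K}_r\rho^n(x))$.

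**Corollary 4.6 (Euler scheme).** There is $C_*$, depending only on $X,V$ and the estimator, with the following property. If $\varepsilon_h:=\varepsilon+C_*h\le1/2$, then Theorem 4.2 and Theorem 4.4(i), (iii) hold for $\mu^n$, with $t=nh$ and $\varepsilon_h$ in place of $\varepsilon$. In particular, under the hypotheses of Theorem 4.4,
$$
\mathrm{KL}(\mu^n\|\pi)\le C\big(e^{-2nh}+r^{-2s/d}+\varepsilon^2+C_*^2h^2\big)\qquad(nh\le1/\varepsilon_h).
$$

*Proof.* See Appendix A.5.

The corresponding discretization bias in Xu et al. (2025) is $O(h)$. Our horizon $1/\varepsilon_h$ exceeds the time $\log(1/\varepsilon_h)$ by which the bias level is reached.

## 5 Examples on the Torus

Let $X$ be the flat torus of period $2\pi$ and dimension $d\ge2$, with the uniform target. Use the real Fourier basis, with $\phi_1=\sqrt2\cos x_1$.

**Proposition 5.1 (Optimality).** There are $\alpha,c,t_0>0$ for which the following hold.

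**(a)** For $s\ge1$, the densities $\rho_0=1+\frac12\lambda_{r+1}^{-s/2}\phi_{r+1}$ satisfy the hypotheses of Theorem 4.4 uniformly in $r$. With exact eigenpairs, $\mathrm{KL}(\mu_t\|\pi)\ge c\lambda_{r+1}^{-s}$ for all $t$.

**(b)** Let $\rho_0=1+\alpha\phi_1$, let $\varepsilon>0$ be small, and let $\lambda_{r+1}\ge\varepsilon^{-2}$. Some centered estimator satisfying Assumption 3.1 has $\mathrm{KL}(\mu_t\|\pi)\ge c\varepsilon^2$ at $t=3\log(1/\varepsilon)$.

**(c)** Let $\rho_0=1+\alpha\phi_1$, and fix any $r\ge1$ and $\varepsilon>0$. Then $\mathrm{KL}(\mu_{t_0}\|\pi)$ is unbounded over centered estimators with $\|\delta_r\|_{L^2\to L^2}\le\varepsilon$.

*Proof.* See Appendix A.6.

In (a), $\Phi(t)\to0$ as $t\to\infty$, and in (b), $\Phi(t)=O(\varepsilon^6)$. Neither term of $\gamma$ can therefore be improved. Part (b) also shows that $\eta_r$ in (1) need not tend to zero when the estimation error is fixed.

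## 6 Conclusion

The KL error of KSWGD follows an explicit profile, up to a bias controlled by the initial law and the estimator. For regular positive initial densities on closed manifolds, we have determined the order of that bias. The results concern the population dynamics, since the KL divergence of an empirical measure is infinite. We do not know whether the logarithmic rate for rough data is optimal, or whether the term $\varepsilon t$ in Theorem 4.2 can be removed.

## Appendix A: Theory

### A.1 Proof of Proposition 4.1

Put $a=e^{-t}$ and $J=a+(1-a)\rho_0$. Jensen's inequality gives
$$
\Phi\ge-\log\int_{\rho_0>0}J=-\log\big(1-a\,\pi(\rho_0=0)\big)\ge a\,\pi(\rho_0=0).
$$
The first upper bound follows from convexity of KL in its second argument. The second follows from $J\ge(1-a)\rho_0$. For the third, use $\Phi\le\chi^2(\mu_0\|J\pi)=a^2\int(\rho_0-1)^2/J$ and $J\ge\inf\rho_0$. ∎

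### A.2 Basic Estimates

Write
$$
\lambda=\lambda_{r+1},\quad H(t)=\mathrm{KL}(\mu_t\|\pi),\quad g=\Pi_r\rho,\quad\bar\rho=1+g,\quad u=\mathcal L^{-1}g.
$$
The velocity is $-(\nabla u+\mathbf e)$, where $\mathbf e=\nabla\mathcal L^{-1}\delta_r\rho$. For a centered estimator, $\delta_r1=0$. Hence
$$
\|\mathbf e\|_\infty+\|\operatorname{div}\mathbf e\|_\infty\le
\begin{cases}C\varepsilon&\text{in general},\\ C\varepsilon\|\rho-1\|_1&\text{if centered}.\end{cases}\tag{6}
$$
The proofs of Theorem 4.2 and Theorem 4.4(i), (iii) use the estimator only through (6).

Along characteristics, $\log\rho$ has the bounded derivative $-g+\operatorname{div}\mathbf e$. Thus $\rho_t\in L^2$ for each $t$, and integration against $\mu_0$ gives
$$
H'=-\|g\|_2^2+\int\operatorname{div}\mathbf e\,d\mu_t\le-\|g\|_2^2+C\varepsilon.\tag{7}
$$
Expanding in eigenfunctions, we also have
$$
\|P_\tau(\rho-\bar\rho)\|_2\le U(\tau/2)e^{-\tau\lambda/2}.\tag{8}
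$$
Every $f$ in the range of $\Pi_r$ equals $P_{1/\lambda}\tilde f$ with $\|\nabla\tilde f\|_2\le e\|\nabla f\|_2$. By (3), for such $f$ and any $b\ge0$,
$$
\int|\nabla f|\,b\le C\|\nabla f\|_2\,\|P_{1/\lambda}b\|_2.\tag{9}
$$

**Lemma A.1 (Positivity).** If $X$ is closed and $0\le b\in L^2$, then $\|P_{1/\lambda}b\|_2\le C(\|b\|_1+\|\Pi_rb\|_2)$.

*Proof.* Let $N(\tau)=\|P_\tau b\|_2^2=\iint k_{2\tau}(x,y)b(x)b(y)$. Since $b\ge0$,
$$
N(\tau)\le C_0N(2\tau)\le C_0\big(\|b\|_1^2+\|\Pi_rb\|_2^2+e^{-2\tau\lambda}N(\tau)\big).
$$
Take $\tau=2^j/\lambda$, with $j$ fixed so that $C_0e^{-2^{j+1}}\le1/2$. Absorb the last term and use $N(1/\lambda)\le C_0^jN(\tau)$. ∎

**Lemma A.2 (Commutator).** Let $\mathcal C_\tau=P_\tau\operatorname{div}(\bar\rho\nabla u)-\operatorname{div}(P_\tau\bar\rho\,\nabla P_\tau u)$. Then
$$
\Big(\int_0^1\|\mathcal C_\tau\|_1^2\,\frac{d\tau}\tau\Big)^{1/2}\le C\|g\|_2^2.
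$$

*Proof.* Fix $|\varphi|\le1$. For $0<\sigma<\tau$, put $a=P_\sigma\bar\rho$, $b=P_\sigma u$ and $\psi=P_{\tau-\sigma}\varphi$. Write $\Gamma(f_1,f_2)=\nabla f_1\cdot\nabla f_2$, and set
$$
\Psi(\sigma)=\int a\,\Gamma(\psi,b)=-\int\psi\operatorname{div}(a\nabla b).
$$
Then $\int\varphi\,\mathcal C_\tau=\Psi(\tau^-)-\Psi(0)$, and
$$
\Psi'=-\int(\mathcal La)\Gamma(\psi,b)+\int a\,\Gamma(\mathcal L\psi,b)-\int a\,\Gamma(\psi,\mathcal Lb).
$$
All functions here have bounded gradients and square-integrable Hessians, so we may integrate by parts. The middle term equals
$$
\int\mathcal L\psi\,\big(a\mathcal Lb-\Gamma(a,b)\big)
=\int\big[a\,\Gamma(\psi,\mathcal Lb)+\Gamma(b,\Gamma(\psi,a))-\Gamma(\psi,\Gamma(a,b))\big].
$$
Consequently,
$$
\Psi'=\int\big[\Gamma(b,\Gamma(\psi,a))-\Gamma(\psi,\Gamma(a,b))-\Gamma(a,\Gamma(\psi,b))\big]
=-2\int\nabla^2b(\nabla a,\nabla\psi).
$$
Let $G(\sigma)=\sqrt\sigma\,\|\nabla P_\sigma g\|_2$. By (3),
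$$
\|\mathcal C_\tau\|_1\le C\|g\|_2\int_0^\tau\frac{\|\nabla P_\sigma g\|_2}{\sqrt{\tau-\sigma}}\,d\sigma
=C\|g\|_2\int_0^1\frac{G(\tau x)}{\sqrt{x(1-x)}}\,dx.
$$
Since $\int_0^\infty G(\sigma)^2\,d\sigma/\sigma=\frac12\|g\|_2^2$, Minkowski's inequality completes the proof. ∎

### A.3 Proof of Theorem 4.2

Fix $\ell\in(0,1)$ and $T\ge1$ with $\varepsilon T\le1$. By (7),
$$
\sup_{t\le T}H(t)+\int_0^T\|g\|_2^2\,dt\le C,\tag{10}
$$
with $C$ independent of $\ell$ and $T$. For $\tau\in[\ell^2,\ell]$, define
$$
z=P_\tau\rho,\qquad q=P_\tau(\rho-\bar\rho),\qquad
R=\partial_tz-\operatorname{div}\big(z\nabla\mathcal L^{-1}(z-1)\big).
$$
The function $z$ is nonnegative and bounded, with bounded gradient. It is Lipschitz in time with values in $L^2$, because $\nabla P_\tau$ maps $L^2$ to $L^\infty$. We first show that $z$ nearly solves (2) for a suitable $\tau$.

**Lemma A.3.** For some $\tau\in[\ell^2,\ell]$,
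$$
\mathcal R:=\int_0^T\big(\|R\|_1+\|q\|_2^2\big)\,dt\le\frac{C}{\sqrt{\log(1/\ell)}}+\zeta(\Lambda,\ell,T),
$$
where $\zeta\to0$ as $\Lambda\to\infty$ with $\ell,T$ fixed. If $X$ is closed and $\ell=\Lambda^{-1/(6d+6)}$, one may take $\zeta=C\ell T$.

*Proof.* Since $z=P_\tau\bar\rho+q$ and $\mathcal L^{-1}(z-1)=P_\tau u+\mathcal L^{-1}q$, we have $R=\mathcal C_\tau+R_1+R_2+R_3$, where
$$
\begin{gathered}
R_1=P_\tau\operatorname{div}(\rho\,\mathbf e),\qquad
R_2=-\operatorname{div}\big(q\nabla P_\tau u+z\nabla\mathcal L^{-1}q\big),\\
R_3=P_\tau\operatorname{div}\big((\rho-\bar\rho)\nabla u\big).
\end{gathered}
$$
Average over $[\ell^2,\ell]$ with respect to $d\tau/\tau$. Lemma A.2, Cauchy–Schwarz and (10) give a $\tau$ with
$$
\int_0^T\|\mathcal C_\tau\|_1\,dt\le C/\sqrt{\log(1/\ell)}.
$$
The remaining bounds are uniform in $\tau\in[\ell^2,\ell]$.

Duality, (3) and (6) give $\|R_1\|_1\le C\varepsilon/\ell$. From (8) and $\|\operatorname{div}(a\nabla b)\|_1\le C\|a\|_{H^1}\|\mathcal Lb\|_2$, we get
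$$
\|R_2\|_1+\|q\|_2^2\le C\tau^{-1}U(\tau/4)^2e^{-\tau\lambda/4}.
$$
Both bounds tend to zero as $\Lambda\to\infty$. Both are at most $C\ell$ in the closed case with the stated $\ell$. It remains to estimate
$$
\|R_3\|_1=\sup_{|\varphi|\le1}\Big|\int(\rho-\bar\rho)\,\nabla P_\tau\varphi\cdot\nabla u\Big|.
$$

*Closed manifolds.* Put $\sigma=\ell^4$ and split $u=(u-P_\sigma u)+P_\sigma u$. By (9) and Lemma A.1, the first part contributes at most
$$
C\ell^{-1}\|\nabla(u-P_\sigma u)\|_2\,(1+\|g\|_2)\le C\ell(1+\|g\|_2^2).
$$
For the second part, let $F=\nabla P_\tau\varphi\cdot\nabla P_\sigma u$ and $F^\perp=F-\int F-\Pi_rF$. Then $\int F(\rho-\bar\rho)=\int F^\perp\rho$. Since $H^d\subset L^\infty$ and $H^{d+1}$ is an algebra,
$$
\|F^\perp\|_\infty\le C\lambda^{-1/2}\|P_\tau\varphi\|_{H^{d+2}}\|P_\sigma u\|_{H^{d+2}}
\le C\lambda^{-1/2}\ell^{-(3d+2)}\|g\|_2\le C\ell\|g\|_2.
$$
By (10), $\int_0^T\|R_3\|_1\,dt\le C\ell T$.

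*General case.* Constants $C'$ may depend on $\ell$ and $T$. By (3), $\|\nabla P_\tau\varphi\|_\infty+\|\nabla^2P_\tau\varphi\|_2\le C'$. The identity
$$
\tfrac12\tfrac d{dt}\|\nabla u\|_2^2=-\int\nabla u\cdot(\nabla u+\mathbf e)\,d\mu_t,
$$
together with (6) and $\|\nabla u_0\|_2^2\le\chi^2(\mu_0\|\pi)/\lambda_1$, gives
$$
\sup_{t\le T}\|\nabla u\|_2^2+\int_0^T\!\!\int|\nabla u|^2\,d\mu_t\,dt\le C.
$$
For $M\ge1$, put $v=\nabla u\min\{1,M/|\nabla u|\}$ and $k=|\nabla u-v|$. Then $k\le|\nabla u|^2/M$ and $\|\nabla k\|_2+\|\nabla v\|_2\le C\|g\|_2$. For every $\sigma>0$,
$$
\|k\|_2\le\sqrt\sigma\|\nabla k\|_2+U(\sigma)\|k\|_1.
$$
It follows that
$$
\int_0^T\!\!\int k\,(\rho+|\bar\rho|)\,dt\le C'\big(\sqrt\sigma+U(\sigma)/M\big).
$$
Choose $\sigma$ small and then $M$ large. The cost of replacing $\nabla u$ by $v$ in $R_3$ is then as small as we wish, uniformly in the estimator.

Fix this $M$ and put $F=\nabla P_\tau\varphi\cdot v$. Then $\|F\|_\infty\le C'M$ and $\|\nabla F\|_2\le C'M(1+\|g\|_2)$. For a new $\sigma>0$,
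$$
\Big|\int F(\rho-\bar\rho)\Big|\le\int|F-P_\sigma F|(\rho+|\bar\rho|)+\|F\|_2\|P_\sigma(\rho-\bar\rho)\|_2.
$$
By (10), $\mu_t(\rho>n)\le C/\log n$ for $n\ge2$. Splitting at $\rho=n$ and using (3) and (8), we bound the right side by
$$
C'M\Big[n\sqrt\sigma\,(1+\|g\|_2^2)+\frac1{\log n}+U(\sigma/2)e^{-\sigma\Lambda/2}\Big].
$$
Integrate in time. Then let $\Lambda\to\infty$, $\sigma\to0$ and $n\to\infty$, in that order. ∎

We now prove the theorem, using the $\tau$ from Lemma A.3. Suppose $\beta(t,z)$ has locally Lipschitz first derivatives on $[0,T]\times[0,\infty)$. The chain rule and integration by parts give
$$
\frac d{dt}\int\beta(t,z)=\int\big[\partial_t\beta+(\beta-z\partial_z\beta)(z-1)+R\,\partial_z\beta\big].\tag{11}
$$
Let $\Theta(z)=z\log z-z+1$. For $A\ge e$, define $B$ by $B(1)=B'(1)=0$ and $B''(z)=z^{-1}\mathbf 1_{[1/A,A]}(z)$. Then
$$
|B'|\le\log A,\qquad 0\le B\le\Theta,\qquad\Theta(z)-B(z)\le(1+z^2)/A.
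$$
Put $D=\|\rho_0-P_\ell\rho_0\|_2$, so that $\|\rho_0-z_0\|_1\le D$.

*Step 1: smoothing loses little entropy.* The function $zB'-B$ vanishes at $1$ and has derivative in $[0,1]$. Thus (11) gives
$$
\frac d{dt}\int B(z)\ge-\|z-1\|_2^2-\|R\|_1\log A\ge-\|g\|_2^2-\|q\|_2^2-\|R\|_1\log A.
$$
When we subtract this from (7), the terms $\|g\|_2^2$ cancel. Jensen's inequality gives $\int B(z_t)\le H(t)$. Hence, for $t\le T$,
$$
0\le H(t)-\int B(z_t)\le C/A+(D+\mathcal R)\log A+C\varepsilon T.\tag{12}
$$

*Step 2: the smoothed entropy follows the profile.* Fix $t_1\le T$. For $t\le t_1$, put
$$
a=e^{t-t_1},\qquad J=a+(1-a)z,\qquad y=z/J,\qquad\beta(t,z)=JB(y).
$$
Direct differentiation gives
$$
\begin{gathered}
\partial_z\beta=(1-a)B(y)+\frac aJB'(y),\qquad
\beta-z\partial_z\beta=a\big(B(y)-yB'(y)\big),\\
\partial_t\beta=a(1-z)\big(B(y)-yB'(y)\big).
\end{gathered}
$$
The first two terms in (11) therefore cancel. Since $B(y)\le1+y\log A$ and $(1-a)y+a/J=1$, we have $|\partial_z\beta|\le2\log A$. It follows that
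$$
\Big|\int B(z_{t_1})-\int\beta(0,\rho_0)\Big|\le2(D+\mathcal R)\log A.\tag{13}
$$
Now take $J=e^{-t_1}+(1-e^{-t_1})\rho_0$. Then $\Phi(t_1)=\int J\Theta(\rho_0/J)$, and convexity gives $\int\rho_0^2/J\le\|\rho_0\|_2^2$. Hence
$$
0\le\Phi(t_1)-\int\beta(0,\rho_0)\le C/A.\tag{14}
$$

*Step 3: conclusion.* For $t\le T$, combine (12)–(14). For $t>T$, use $0\le H(t)\le H(T)+C\varepsilon t$ and $0\le\Phi\le Ce^{-T}$ on $[T,\infty)$. For all $t\ge0$ we obtain
$$
|H(t)-\Phi(t)|\le C\big[A^{-1}+(D+\mathcal R)\log A+\varepsilon T+e^{-T}\big]+C\varepsilon t.
$$
The bracket tends to zero if we let $\Lambda\to\infty$, then $\ell\to0$, and then $A,T\to\infty$. For small $\Lambda$, we may take $\omega=H(0)$ by (7). In the closed case, choose $\ell=\Lambda^{-1/(6d+6)}$, $T=\log\Lambda$ and $A=e+1/\nu$. ∎

### A.4 Proof of Theorem 4.4

We need the following regularity statement for the ideal flow. Chizat et al. (2026) and Lee and Ghosal (2026) prove analogous estimates for the Coulomb flow on the torus.

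**Lemma A.4.** Let $X$ be closed and let $p_0$ be a smooth positive density. Then (2) has a global smooth solution with $\inf p_0\le p_t\le\sup p_0$. Its entropy $\int p_t\log p_t$ equals the entropy profile of $p_0$, and
$$
\|p_t-1\|_{W^{1,\infty}}+\|p_t-1\|_{H^s}\le Ce^{-t}.
$$
The constant depends on $p_0$ only through bounds for $1/\inf p_0$, $\|p_0\|_{W^{1,\infty}}$ and $\|p_0\|_{H^s}$.

*Proof.* Write $p_t=1+e^{-t}F_\theta$ with $\theta=1-e^{-t}$, and let $b=\nabla\mathcal L^{-1}F$. Equation (2) becomes
$$
\partial_\theta F=\operatorname{div}(Fb)=b\cdot\nabla F-F^2,\qquad0\le\theta<1.\tag{15}
$$
For real $n\ge1$, we use the Kato–Ponce, Moser and logarithmic elliptic estimates (Taylor, 1991):
$$
\begin{gathered}
\|[(1+\mathcal L)^{n/2},b\cdot\nabla]F\|_2\le C\big(\|b\|_{W^{1,\infty}}\|F\|_{H^n}+\|b\|_{H^n}\|F\|_{W^{1,\infty}}\big),\\
\|F^2\|_{H^n}\le C\|F\|_\infty\|F\|_{H^n},\\
\|b\|_{W^{1,\infty}}\le C(1+\|F\|_\infty)\log(e+\|\nabla F\|_\infty).
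\end{gathered}
$$
The first two give
$$
\tfrac d{d\theta}\|F\|_{H^n}\le C\big(\|b\|_{W^{1,\infty}}+\|F\|_{W^{1,\infty}}\big)\|F\|_{H^n}.\tag{16}
$$
The usual mollification scheme therefore yields a smooth solution, which continues while $\|F\|_{W^{1,\infty}}$ is bounded.

Along characteristics, $F=F_0/(1+\theta F_0)$ and $1+\theta F_0\ge\inf p_0$. So $F$ is bounded. Along the same curves, $|\nabla F|$ grows at relative rate at most $\|\nabla b\|_\infty+2\|F\|_\infty$. Grönwall's inequality applied to $\log(e+\|\nabla F\|_\infty)$ bounds $\nabla F$ on $[0,1)$. Then (16) bounds $\|F\|_{H^s}$. Finally, $p=p_0/(1-\theta+\theta p_0)$ along characteristics, which gives the pointwise bounds and the entropy formula. ∎

Apply the lemma with $p_0=P_\sigma\rho_0$. Its constants are uniform in $\sigma\in(0,1]$, and we let $\sigma\to0$ at the end. Put
$$
\xi=\rho-p,\qquad Y^2=\int\rho\log(\rho/p),\qquad Z=\|\Pi_r\xi\|_2,\qquad\eta=p-1-\Pi_rp.
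$$

*Step 1: a substitute for a density bound.* Write $\xi=a+b$, where $b=(\rho-2p)_+$. We have $\Theta(x)\ge c(x-1)^2$ on $[0,2]$ and $\Theta(x)\ge c(x-1)$ on $[2,\infty)$. Since $p$ is bounded and $Y^2=\int p\,\Theta(\rho/p)$,
$$
\|a\|_2\le CY,\qquad\|b\|_1\le CY^2.
$$
Also $\|b\|_1=-\int a\le CY$, so $\|\xi\|_1\le CY$. Since $\|\Pi_rb\|_2\le Z+CY$, Lemma A.1 gives
$$
\big\|P_{1/\lambda}|\xi|\big\|_2\le C(Y+Z).\tag{17}
$$

*Step 2: the relative entropy identity.* The two velocities differ by $-W$, where $W=\nabla\mathcal K_r\xi-\nabla\mathcal L^{-1}\eta+\mathbf e$. Differentiating $Y^2=H-\int\log p\,d\mu_t$ gives
$$
(Y^2)'=\int(\operatorname{div}W+W\cdot\nabla\log p)\,\rho.
$$
The same integral with $p$ in place of $\rho$ equals $\int\operatorname{div}(pW)=0$. We may thus replace $\rho$ by $\xi$. Since $|\nabla\log p|\le Ce^{-t}$,
$$
(Y^2)'\le-Z^2+Ce^{-t}\int|\xi||\nabla\mathcal K_r\xi|+C\int|\xi|\big(|\eta|+|\nabla\mathcal L^{-1}\eta|\big)+CY\mathcal E,\tag{18}
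$$
where $\mathcal E=\|\mathbf e\|_\infty+\|\operatorname{div}\mathbf e\|_\infty$.

For a fixed integer $n$, separating the first $n$ modes gives
$$
\|\nabla\mathcal K_r\xi\|_2\le\lambda_{n+1}^{-1/2}Z+C_n\|\xi\|_1.
$$
Choose $n$ large, independently of $r$. By (9), (17) and Young's inequality, the second term in (18) is at most $\frac12Z^2+Ce^{-t}Y^2$.

*Step 3: the tail of the ideal solution.* Fix an integer $m\ge s/2$, and write
$$
\eta=\eta_1+P_{1/\lambda}\eta_2,\qquad\eta_1=(I-P_{1/\lambda})^m(p-1).
$$
With $x=\lambda_k/\lambda$, the function $\eta_2$ is obtained from $p-1$ by the spectral multiplier
$$
-e^x(1-e^{-x})^m\quad(k\le r),\qquad e^x\big(1-(1-e^{-x})^m\big)\quad(k>r).
$$
This multiplier and that of $\eta_1$ are bounded in absolute value by $Cx^{s/2}$. Put $f_i=|\eta_i|+|\nabla\mathcal L^{-1}\eta_i|$. Lemma A.4 gives
$$
\|f_1\|_2+\|f_2\|_2\le Ce^{-t}\lambda^{-s/2},\qquad\|f_1\|_\infty\le Ce^{-t}.
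$$
By (3), $|\eta|+|\nabla\mathcal L^{-1}\eta|\le f_1+CP_{1/\lambda}f_2$. By (17), the third term in (18) is therefore at most
$$
C\big(\|a\|_2\|f_1\|_2+\|b\|_1\|f_1\|_\infty+(Y+Z)\|f_2\|_2\big)\le\tfrac12Z^2+Ce^{-t}(Y^2+\lambda^{-s}).
$$
We have proved
$$
(Y^2)'\le Ce^{-t}(Y^2+\lambda^{-s})+CY\mathcal E.\tag{19}
$$

*Step 4: parts (i) and (iii).* For a centered estimator, (6) gives $\mathcal E\le C\varepsilon(Y+e^{-t})$. Hence
$$
(Y^2)'\le C(e^{-t}+\varepsilon)Y^2+Ce^{-t}\gamma^2,
$$
and Grönwall's inequality yields
$$
Y(t)\le C\big(Y(0)+\gamma\big)\qquad(t\le1/\varepsilon).\tag{20}
$$
Without centering, use $CY\varepsilon\le Y^2/T+C\varepsilon^2T$ on $[0,T]$ in (19). This gives $Y(T)\le C(Y(0)+\lambda^{-s/2}+\varepsilon T)$.

Let $\Phi_\sigma=\int p\log p$, so that $H-\Phi_\sigma=Y^2+\int\xi\log p$. Since $p$ is bounded above and below, $\|\log p\|_2\le C\sqrt{\Phi_\sigma}$. Step 1 gives
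$$
|H-\Phi_\sigma|\le CY^2+CY\sqrt{\Phi_\sigma}.
$$
Considering $\sqrt{\Phi_\sigma}\ge Y$ and $\sqrt{\Phi_\sigma}<Y$ separately, we obtain $|\sqrt H-\sqrt{\Phi_\sigma}|\le CY$. As $\sigma\to0$, we have $Y(0)\to0$ and $\Phi_\sigma(t)\to\Phi(t)$. This proves (i) and (iii).

*Step 5: part (ii).* We may assume $\varepsilon>0$. Let $w=\widehat{\mathcal K}_r\rho$ and $\widehat E=\frac12\langle\rho,w\rangle$. Then $\widehat E(0)\le C$ and
$$
\widehat E'=-\int|\nabla w|^2\,d\mu_t.\tag{21}
$$
On the range of $\Pi_r$, the operator $\mathcal L\widehat{\mathcal K}_r=I+\delta_r$ is injective. Since $\widehat{\mathcal K}_r$ has rank at most $r$, we can write $w=\widehat{\mathcal K}_rv$ with $v=\Pi_rv$. Put $Q=\|\nabla\mathcal L^{-1}v\|_2$, so that $\|v\|_2\le\sqrt\lambda\,Q$. By symmetry of $\widehat{\mathcal K}_r$,
$$
2\widehat E=\langle w,v\rangle=\langle v+\delta_rv,\mathcal L^{-1}v\rangle=Q^2\big(1+O(\varepsilon\sqrt\lambda)\big).
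$$
Writing $v=P_{1/\lambda}\tilde v$ and using $U(1/\lambda)\le C\lambda^{d/4}$, we also get
$$
\|\nabla\mathcal L^{-1}v\|_\infty\le C\lambda^{d/4}Q,\quad
\|\nabla w-\nabla\mathcal L^{-1}v\|_\infty\le C\varepsilon\sqrt\lambda\,Q,\quad
\|\mathcal Lw\|_\infty\le C\lambda^{(d+2)/4}Q.
$$
Since $\pi(\rho<1/2)\le CH$,
$$
\int|\nabla\mathcal L^{-1}v|^2\,d\mu_t\ge\tfrac12Q^2\big(1-C\lambda^{d/2}H\big).
$$

Put $t_1=1/(2\varepsilon)$. By (i), $H\le C_1\gamma^2$ on $[t_1,2t_1]$ for some $C_1\ge1$. Let $t_*$ be the first time after $t_1$ at which $H=2C_1\gamma^2$. If $c$ is small, the preceding estimates give $Q^2/4\le\widehat E\le Q^2$ and $\widehat E'\le-\widehat E/4$ on $[t_1,t_*)$. On that interval,
$$
|H'|\le\|\mathcal Lw\|_\infty\le C\lambda^{(d+2)/4}e^{-(t-t_1)/8}.
$$
For $2t_1\le t<t_*$, the bound $\lambda\le\varepsilon^{-2}$ now gives
$$
H(t)\le C_1\gamma^2+C\varepsilon^{-(d+2)/2}e^{-1/(16\varepsilon)}.
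$$
Because $\varepsilon^2\le c/\lambda_1$, the last term is at most $\varepsilon^2/2$ for small $c$. Hence $t_*=\infty$. Both $H$ and $\Phi$ are then $O(\gamma^2)$ for $t\ge1/\varepsilon$, which proves (ii). ∎

### A.5 Proof of Corollary 4.6

Constants $C'$ may depend on the estimator. For $t=nh+\theta$ with $0\le\theta\le h$, let $\mu_t$ be the image of $\mu^n$ under $S_\theta(x)=\exp_x(-\theta\nabla\widehat{\mathcal K}_r\rho^n(x))$. Let $m(t)\in\mathbb R^r$ be the bounded vector of moments $\int\widehat\phi_k\,d\mu_t$.

For small $h$, the map $S_\theta$ is a diffeomorphism, and $\mu_t$ is transported by $v_t=(\partial_\theta S_\theta)\circ S_\theta^{-1}$. The field $v_t+\nabla\widehat{\mathcal K}_r\rho^n$ depends smoothly on $(x,\theta,m(nh))$. It vanishes when $\theta=0$ and when $m(nh)=0$, so its $C^1$ norm is at most $C'h|m(nh)|$. Also $|m(t)-m(nh)|\le C'h|m(nh)|$. For small $h$ we conclude that
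$$
\|v_t+\nabla\widehat{\mathcal K}_r\rho_t\|_{C^1}\le C'h|m(t)|.
$$
In the centered case, $|m(t)|\le C'\|\rho_t-1\|_1$. Thus $\mathbf e=-v_t-\nabla u$ satisfies (6) with $\varepsilon_h$ in place of $\varepsilon$, and the preceding proofs apply. After enlarging $C_*$, the condition $\varepsilon_h\le1/2$ ensures that $h$ is small enough. ∎

### A.6 Proof of Proposition 5.1

**(a)** Here $\Pi_r\rho_0=0$, so the flow is stationary. The uniform bounds on $\rho_0$ follow from $|\phi_{r+1}|\le\sqrt2$, $|\nabla\phi_{r+1}|\le\sqrt{2\lambda}$ and $s\ge1$. Finally, $H\ge c\|\rho_0-1\|_2^2=c\lambda^{-s}/4$.

Parts (b) and (c) share a construction. Choose an integer $N>\sqrt{\lambda_r}$, a number $\beta\in(0,1]$, and a smooth periodic function $\psi$ of mean zero. Keep all eigenpairs exact, except for
$$
\widehat\phi_1=\phi_1+\beta N^{-2}\psi(Nx_2).
$$
The kernel of $\delta_r$ is then $(\phi_1(x)-\beta\psi''(Nx_2))\widehat\phi_1(y)-\phi_1(x)\phi_1(y)$.

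First solve (4) after deleting those modes among $\phi_2,\dots,\phi_r$ that depend on $x_2$. The solution is $2\pi/N$-periodic in $x_2$, so all deleted moments vanish. By uniqueness it is the solution of the full equation. The angle $\vartheta=Nx_2$ is uniform under $\mu_0$ and under the target, and it obeys
$$
\dot\vartheta=-\beta m(t)\psi'(\vartheta),\qquad m(t)=\int\widehat\phi_1\,d\mu_t.
$$
Thus $\vartheta$ follows the flow of $-\psi'$ for the time $S(t)=\beta\int_0^tm(t')\,dt'$.

**(b)** Take $\psi=\cos$ and $\beta=\varepsilon/4$, so that Assumption 3.1 holds. Let $p$ be the ideal solution with $p_0=\rho_0$. By (15), $|\frac d{d\theta}\int\phi_1F_\theta|\le C\alpha^2$. For small fixed $\alpha$, it follows that $e^t\int\phi_1p_t\in[\alpha/2,3\alpha/2]$.

By (20) with $s=1$, $|m(t)-\int\phi_1p_t|\le C\varepsilon$ for $t\le1/\varepsilon$. At $t=3\log(1/\varepsilon)$ we therefore have $S\in[\alpha\beta/4,2\alpha\beta]$. Expanding the flow of $\sin\vartheta$ gives
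$$
\int\cos\vartheta\,d\mu_t=-S/2+O(S^2).
$$
Pinsker's inequality yields $H(t)\ge c\varepsilon^2$.

**(c)** For $\iota\in(0,1/2)$, choose $\psi$ even with $\psi'(\vartheta)=\operatorname{sign}(\vartheta)|\vartheta|^{3/4}$ on $\iota\le|\vartheta|\le1$. Since $|\vartheta|^{-1/4}$ is square integrable near zero, we can arrange $\|\psi\|_{H^2}\le C$ uniformly in $\iota$. Then $\|\delta_r\|_{L^2\to L^2}\le C\beta$ and $\|\nabla\widehat\phi_1\|_\infty\le C$. Fix $\beta$ with $C\beta\le\varepsilon$.

We have $m(0)=\alpha$ and $\widehat E(0)=\alpha^2/2$. By (21) and Cauchy–Schwarz, $|m(t)-\alpha|\le C\alpha\sqrt t$. Hence $m\ge\alpha/2$ on a fixed interval $[0,t_0]$, and $S(t_0)\ge c\beta$.

In the region $\iota\le|\vartheta|\le1$, the quantity $|\vartheta|^{1/4}$ decreases at rate $1/4$ with respect to $S$. The set $\{|\vartheta|\le\iota\}$ is forward invariant, so it has $\mu_{t_0}$-mass at least $c\beta^4$. Its target mass is at most $\iota$. The data-processing inequality gives
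$$
H(t_0)\ge c\beta^4\log(1/\iota)-\log2,
$$
which tends to infinity as $\iota\to0$. ∎
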